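# On the extension complexity of the $p$-median polytope of trees and of $H$-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona described the $p$-median polytope of $Y$-free graphs by a linear number of inequalities. We study how large a description must be elsewhere, when additional variables are allowed. Let $H$ be a connected oriented graph with at least two arcs, and consider the $H$-free oriented graphs with at most $N$ nodes and arcs. The worst-case extension complexity is $\Theta(N)$ if $H$ is a subgraph of $Y$, it is $N^{2-o(1)}$ for exactly two other graphs $H$, and it is $2^{\Omega(\sqrt N)}$ for all the rest. Next we consider the $p$-median polytope with connected clusters on an $n$-node tree. For large $p\le n/18$, its worst-case extension complexity is $n^2p^{1-o(1)}$, which nearly matches the $O(pn^2)$ bound of dynamic programming. For $p=\lfloor n/18\rfloor$, size $n^{3-o(1)}$ is needed even for a relaxation of this polytope that is exact only for weighted distances. The bounds use no complexity assumption.

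## 1. Introduction

Let $G=(V,E)$ be a directed graph with a cost $c(u,v)$ on each arc. In the *$p$-median problem* one chooses $p$ *centers* and sends every other node along an arc to a center, at minimum total cost. The solutions are the 0-1 vectors that satisfy

$$y(u)+\sum_{v:(u,v)\in E}x(u,v)=1\qquad \forall u\in V,\tag{1}$$

$$0\le x(u,v)\le y(v)\qquad \forall (u,v)\in E,\tag{2}$$

$$\sum_{v\in V}y(v)=p.\tag{3}$$

Their convex hull is the *$p$-median polytope* $pMP(G)$. Without (3) one obtains the *uncapacitated facility location polytope* $UFLP(G)$.

Baïou and Barahona [2] proved that if $G$ is oriented and excludes a four-node graph $Y$, then the linear relaxation and the odd cycle inequalities describe both polytopes. In that class, equation (3) does not make the description longer. The other standard treatment of (3), used for trees, is a dynamic program that counts the centers. It multiplies the size of the formulation by $p$.

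In this paper we show that this factor is essentially unavoidable, whatever additional variables are used. There are three main results.

- We determine the effect of excluding any one connected graph $H$, with at least two arcs, from the oriented graphs. The worst-case size of a smallest formulation is linear, essentially quadratic, or superpolynomial. It is linear exactly when $H$ is a subgraph of $Y$ (Theorem 13).
- On an undirected tree with $n$ nodes, where a node may be assigned to a distant center, the solutions with connected clusters have a formulation of size $O(pn^2)$. For large $p\le n/18$, some trees require size $n^2p^{1-o(1)}$ (Theorem 14).
- In the same range, suppose that a formulation contains these solutions but need only give the correct optimum for the costs $c(u,v)=w(u)d(u,v)$. Here the demands $w$ and the edge lengths both vary. Some trees still require size $np^{2-o(1)}$, which is nearly tight when $p$ is proportional to $n$ (Theorem 15).

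The description in [2] was derived from matching theory by Stauffer [18]. Later work characterized the graphs for which linear relaxations of these problems are integral [3, 4], and those for which adding (3) to a facility location polytope creates no fractional extreme point [5]. For trees, Goemans [13] described the 2-median polytope and gave an extended formulation with $O(n^{p-1})$ additional variables; see also [11]. Tamir [19] gave an $O(pn^2)$ algorithm, and recursions of that kind become linear programs by the method of [15]. We know of no earlier lower bound for the tree polytopes beyond their dimension. Our bounds concern formulations and not running times. For fixed $p$, a subquadratic algorithm is given in [9].

The tight lower bounds all come from one polytope, whose extreme points encode three numbers with a prescribed sum. Optimizing over it is a form of $(\min,+)$-convolution. Algorithmic reductions from that problem to problems on trees and knapsacks appear in [1, 10], and our trees with three arms follow the idea of [1].

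To bound the size of this polytope we use Yannakakis' factorization theorem [20] and, as in [12, 14], squares of affine functions. Those papers give bounds $C^D$ in dimension $D$, for a fixed $C>1$. We need nearly $q^D$ on a grid with $q^D$ points. Our argument compares zero and nonzero entries of rectangles, in the manner of Razborov [17]. It also borrows the conditioning used in direct sum theorems [7] and Behrend's encoding without carries [8].

Some definitions are needed. An *extended formulation* of a polyhedron $Q$ is a linear system whose solution set has $Q$ as an affine image. Its *size* is its number of inequalities, and the *extension complexity* $\operatorname{xc}(Q)$ is the least possible size. Taking a face or an affine image does not increase it. For a nonnegative matrix $S$, we write $\operatorname{rk}_+(S)$ for the least number of nonnegative matrices of rank one that add up to $S$. We put $[k]=\{0,\dots,k-1\}$.

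A directed graph is *oriented* if it has no loops and at most one arc between any two nodes. Connectivity refers to the underlying undirected graph. A graph is *$H$-free* if it has no subgraph, induced or not, isomorphic to $H$. Three graphs play a special role:

$$Y:\ (a,u),(b,u),(u,c);\qquad B:\ (u,a),(u,b);\qquad B^+:\ (u,a),(u,b),(a,c).$$

A *sink* is a node with no leaving arc. By (1), a sink is always a center.

Section 2 collects three tools. Section 3 proves the bound for triples with a fixed sum. Section 4 deals with $H$-free graphs, and Section 5 with trees.

## 2. Extended formulations

The first lemma is the easy direction of the theorem in [20].

**Lemma 1.** *Let $v_j$ be finitely many points of a polyhedron $Q$, and let $\sigma_i$ be finitely many affine functions.*

*(i) If every $\sigma_i$ is nonnegative on $Q$, then $\operatorname{rk}_+(\sigma_i(v_j))\le \operatorname{xc}(Q)+1$.*

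*(ii) If $Q$ is a polytope and every $\sigma_i$ is nonnegative on a face $F_i$, then the same bound holds for some nonnegative matrix whose entry $(i,j)$ is $\sigma_i(v_j)$ whenever $v_j\in F_i$.*

*Proof.* By Farkas' lemma, on the solutions of an extended formulation $\sigma_i$ is a nonnegative combination of the slacks and the constant 1. Evaluating at preimages of the $v_j$ gives (i).

For (ii), let $\tau_i$ be an affine function that is nonnegative on $Q$ and vanishes there exactly on $F_i$. For large $K$, the function $\sigma_i+K\tau_i$ is nonnegative at all extreme points, so (i) applies. $\square$

**Lemma 2.** *Let $S$ be a nonnegative matrix with blocks $S_{ab}$. Suppose that for all $a\ne b$, one of $S_{ab}$ and $S_{ba}$ is zero. Then $\operatorname{rk}_+(S)\ge\sum_a\operatorname{rk}_+(S_{aa})$.*

*Proof.* A nonnegative term of rank one with positive entries in $S_{aa}$ and $S_{bb}$ also has positive entries in $S_{ab}$ and $S_{ba}$. So each term meets at most one diagonal block. $\square$

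The upper bounds use the following standard construction; compare [15, 19]. Each node $v$ of a tree with $n$ nodes has a set $\Lambda_v$ of at most $k$ labels, some of which are *counted*. Each edge $uv$ has a list of nonempty products $A\times A'\subseteq\Lambda_u\times\Lambda_v$, with $\sum(|A|+|A'|)\le k$. A labeling is *admissible* if exactly $p$ nodes have counted labels, and the pair of labels on each edge lies in a listed product.

**Lemma 3.** *The convex hull of the incidence vectors of the admissible labelings has extension complexity $O(kn(p+1))$.*

*Proof.* Root the tree and order the children of each node. A *piece* $P$ consists of a node, called its top, and the subtrees of its first few children. A *state* $(P,\lambda,j)$ records the label of the top and the number $j\le\min(p,|P|)$ of counted labels. For each one-node piece and each label, an initial rule with no premise derives the corresponding state.

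Suppose that $P$ is enlarged by the subtree $P'$ of the next child. For each product $A\times A'$ on the joining edge, we use auxiliary states $(P',A',j')$ and the rules

$$(P',A',j')\leftarrow(P',\lambda',j')\quad(\lambda'\in A'),$$

$$(P\cup P',\lambda,j+j')\leftarrow(P,\lambda,j),\ (P',A',j')\quad(\lambda\in A).$$

A final state is derived from any state of the whole tree with $j=p$. Its derivations yield exactly the admissible labelings.

For $p\ge1$, this enlargement has $O(k\min(p,|P|)\min(p,|P'|))$ rules. List the nodes in preorder, and pair each of the last $\min(p,|P|)$ nodes of $P$ with each of the first $\min(p,|P'|)$ nodes of $P'$. Paired nodes are less than $2p$ positions apart, and no pair occurs twice. Hence there are $O(kn(p+1))$ rules in total. This is also clear for $p=0$.

Give each rule a nonnegative variable. For every state, require that the sum over the rules deriving it equal the sum over the rules using it. For the final state, require that the first sum be 1. Every derivation gives a solution.

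Conversely, given a solution, expand the final state at random, choosing each rule in proportion to its variable. By induction from the final state, the expected number of uses of a rule equals its variable. So the projection onto the initial rules is the required convex hull. $\square$

## 3. Triples with a fixed sum

Let

$$Z_m=\{z\in\mathbb Z_+^3: z_1+z_2+z_3=m\}.$$

Call a function $s$ on $Z_m$ *additive* if $s(z)=f_1(z_1)+f_2(z_2)+f_3(z_3)$ for some real functions $f_i$. The additive functions form a space of dimension $O(m)$. We shall see that the nonnegative ones have nonnegative rank nearly $m^2$.

We first work on a grid. Fix integers $q\ge2$ and $D\ge1$, and put

$$M=q!,\qquad g=4DqM,\qquad L=g^{20},\qquad R=DqL,\qquad \delta=g^4L^{-3}.$$

For $\ell\in[L]^D$ and $z\in[q]^D$, the product $\langle\ell,z\rangle$ and all its partial sums lie in $[R]$.

**Lemma 4.** *Let $1\le d\le D$. Let $\alpha:[L]^d\to\mathbb R_+$ and $\beta:[q]^d\to\mathbb R_+$ each have sum at most 1, and suppose that $\max\alpha\cdot\max\beta\le L^{-d-6}$. For an integer $w$ put*

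$$P(w)=\sum_{\langle\ell,z\rangle=w}\alpha(\ell)\beta(z).$$

*If $P(w-M)=0$, then $P(w)\le\delta$.*

*Proof.* Write $e(\theta)=\exp(2\pi i\theta)$ and $\varphi(\theta)=\sum_{\ell,z}\alpha(\ell)\beta(z)e(\theta\langle\ell,z\rangle)$. Then

$$P(w)\le P(w)-2P(w-M)+P(w-2M)=\int_0^1\varphi(\theta)e(-\theta w)\bigl(1-e(\theta M)\bigr)^2d\theta.\tag{4}$$

Let $\eta=Dq/L$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer.

First consider those $\theta$ with $\|s\theta\|<\eta$ for some integer $1\le s<q$. They have measure at most $2q\eta$. Since $s$ divides $M$, they satisfy $|1-e(\theta M)|\le2\pi M\eta$. As $|\varphi|\le1$, their contribution to (4) has modulus at most

$$8\pi^2qM^2\eta^3\le80D^3q^4M^2L^{-3}.$$

For any other $\theta$, let $A$ be the matrix with entries $e(\theta ab)$, for $a\in[L]$ and $b\in[q]$. The diagonal entries of $A^*A$ equal $L$. The other entries are geometric sums of modulus at most $1/(2\eta)$. So the operator norm satisfies $\|A\|^2\le L(1+1/(2D))$, and $\|A^{\otimes d}\|^2\le2L^d$. It follows that

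$$|\varphi(\theta)|^2\le 2L^d\|\alpha\|_2^2\|\beta\|_2^2\le2L^d\max\alpha\cdot\max\beta\le2L^{-6}.$$

These values of $\theta$ contribute at most $6L^{-3}$. The two contributions add up to at most $g^4L^{-3}$. $\square$

The next lemma lets us apply Lemma 4 to several blocks of coordinates at once. Blocks of the same vector may be dependent.

**Lemma 5.** *Let $\ell=(\ell^1,\dots,\ell^k)$ and $z=(z^1,\dots,z^k)$ be two independent random vectors with finite ranges. For each $j$, let $F_j$ be an event determined by $(\ell^{\ge j},z^{\le j})$, and suppose that $\Pr(F_j\mid\ell^{>j},z^{<j})\le\delta$ always holds. Then $\Pr(F_1\cap\dots\cap F_k)\le\delta^{k/2}$.*

*Proof.* Let $h_0=1$ and $h_j=\Pr(F_1\cap\dots\cap F_j\mid\ell^{>j},z^{\le j})$. Given $z^{<j}$, the block $z^j$ is independent of $\ell$. Therefore

$$h_j=\mathbb E[\mathbf 1_{F_j}h_{j-1}\mid\ell^{>j},z^{\le j}].$$

The Cauchy–Schwarz inequality and the same independence give

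$$h_j^2\le\Pr(F_j\mid\ell^{>j},z^{\le j})\;\mathbb E[h_{j-1}^2\mid\ell^{>j},z^{<j}].$$

Averaging first over $z^j$ and then over the other variables, we obtain $\mathbb Eh_j^2\le\delta\,\mathbb Eh_{j-1}^2$. Hence $\mathbb Eh_k\le(\mathbb Eh_k^2)^{1/2}\le\delta^{k/2}$. $\square$

**Lemma 6.** *Let $\ell\in[L]^D$ and $z\in[q]^D$ be independent, with distributions $\alpha$ and $\beta$. Let $t$ be an integer with $\Pr(\langle\ell,z\rangle=t)=0$. Then*

$$\Pr\bigl(\langle\ell,z\rangle=t+M\ \text{ and }\ \alpha(\ell)\beta(z)\le L^{-D-300}\bigr)\le2L^{-4}.\tag{5}$$

*Proof.* For a pair in the support, define

$$a_i=-\log_L\Pr(\ell_i\mid\ell_{i+1},\dots,\ell_D),\qquad b_i=-\log_L\Pr(z_i\mid z_1,\dots,z_{i-1}).$$

Call the pair *regular* if all these numbers are at most 6. A coordinate has at most $L$ values, so the irregular pairs have probability at most $2DL^{-5}\le L^{-4}$.

Consider a regular pair in the event (5). The numbers $a_i+b_i-1$ are at most 11, and their sum is at least 300. Scan the coordinates from left to right, and close a block as soon as its sum reaches 7. A closed block has sum less than 18. So we can close 15 blocks, and the remaining coordinates form a sixteenth block with sum at least 7.

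Let block $j$ have $d_j$ coordinates. The $a_i$ and $b_i$ are nonnegative, and their total over this block is at least $d_j+7$. Hence there is an integer $k_j\in[d_j+7]$ with

$$\Pr(\ell^j\mid\ell^{>j})\le L^{-k_j},\qquad \Pr(z^j\mid z^{<j})\le L^{-(d_j+6-k_j)}.\tag{6}$$

Put $w_j=\langle\ell^j,z^j\rangle$, so that $\sum_jw_j=t+M$. The blocks and the numbers $k_j,w_j$ form a *pattern*. The number of patterns is at most

$$(D\cdot8D\cdot R)^{16}\le(g^3L)^{16}.$$

Fix a pattern. Given $(\ell^{>j},z^{<j})$, define two sets.

- $A_j$ consists of the values of $\ell^j$ that satisfy the first bound in (6) and for which $(\ell^j,\ell^{>j})$ extends to some $\bar\ell$ in the support of $\alpha$ with $\langle\bar\ell^{<j},z^{<j}\rangle=\sum_{i<j}w_i$.
- $B_j$ consists of the values of $z^j$ that satisfy the second bound in (6) and for which $(z^{<j},z^j)$ extends to some $\bar z$ in the support of $\beta$ with $\langle\ell^{>j},\bar z^{>j}\rangle=\sum_{i>j}w_i$.

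No pair in $A_j\times B_j$ has inner product $w_j-M$, since its two extensions would satisfy $\langle\bar\ell,\bar z\rangle=t$.

Let $F_j$ be the event that $\ell^j\in A_j$, $z^j\in B_j$ and $\langle\ell^j,z^j\rangle=w_j$. Apply Lemma 4 to the conditional distributions of $\ell^j$ and $z^j$, set to zero outside $A_j$ and $B_j$. It gives $\Pr(F_j\mid\ell^{>j},z^{<j})\le\delta$.

A pair with the fixed pattern lies in every $F_j$, because it serves as its own extension. By Lemma 5, these pairs have probability at most $\delta^8$. Summing over the patterns gives at most

$$(g^3L)^{16}\delta^8=(g^5L^{-1/2})^{16}=L^{-4}.\qquad\square$$

**Proposition 7.** *For some integer $t$, the matrix $S(\ell,z)=(\langle\ell,z\rangle-t)^2$, indexed by $[L]^D\times[q]^D$, satisfies $\operatorname{rk}_+(S)\ge q^DL^{-302}$.*

*Proof.* Let $N=L^Dq^D$. Choose $t$ so that $t+M$ is a most frequent value of $\langle\ell,z\rangle$, and call the entries with this inner product *marked*. The marked entries of $S$ add up to at least $M^2N/R$. Every entry of $S$ is at most $4R^2$.

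Suppose that

$$S(\ell,z)=\sum_{h=1}^r\lambda_h\alpha_h(\ell)\beta_h(z),$$

where $\lambda_h>0$ and $\alpha_h,\beta_h$ are probability distributions. Then $\sum_h\lambda_h\le4R^2N$. Each pair $\alpha_h,\beta_h$ satisfies the hypothesis of Lemma 6, since $S$ vanishes where $\langle\ell,z\rangle=t$.

Call the contribution of term $h$ to a marked entry *light* if $\alpha_h(\ell)\beta_h(z)\le L^{-D-300}$, and *heavy* otherwise. By Lemma 6 and the inequality $16R^3\le L^4$, the light contributions total at most

$$8R^2NL^{-4}\le N/(2R).$$

So the heavy contributions total at least $M^2N/(2R)$.

A marked entry equals $M^2$. Thus a term with a heavy contribution has $\lambda_h\le M^2L^{D+300}$, and it contributes at most $\lambda_h$ to the whole matrix. Therefore

$$r\ge \frac{q^D}{2RL^{300}}\ge q^DL^{-302}.\qquad\square$$

**Theorem 8.** *For every sufficiently large $m$ there is a finite family $\mathcal S_m$ of nonnegative additive functions on $Z_m$ such that the matrix $(s(z))_{s\in\mathcal S_m,\,z\in Z_m}$ has nonnegative rank*

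$$\rho(m)\ge m^{2-O(1/\log\log m)}.$$

*Proof.* Put $\kappa=\lceil(\log m)^{1/3}\rceil$, $q=\kappa^2$ and $D=\lfloor\log m/\log(2\kappa)\rfloor$. Take $t$ from Proposition 7. For $a\in[2\kappa]^D$, let $\bar a=\sum_ia_i(2\kappa)^{i-1}$. This encoding is injective, and its values are less than $m$. For $a,b\in[\kappa]^D$ we have $\overline{a+b}=\bar a+\bar b$.

Fix $\ell\in[L]^D$. For $a,b\in[\kappa]^D$ and $c\in[2\kappa]^D$, define

$$
\begin{aligned}
f_1(\bar a)&=(\langle\ell,a\rangle-t)^2-\kappa\langle\ell,a\rangle^2,\\
f_2(\bar b)&=(\kappa^2-\kappa)\langle\ell,b\rangle^2-2\kappa t\langle\ell,b\rangle,\\
f_3(m-\bar c)&=\kappa\langle\ell,c\rangle^2.
\end{aligned}
$$

At all other arguments, let $f_3$ be zero and let $f_1,f_2$ be a large constant. The resulting additive function $s_\ell$ satisfies

$$s_\ell(\bar a,\bar b,m-\bar a-\bar b)=(\langle\ell,a+\kappa b\rangle-t)^2.$$

Every other triple of $Z_m$ involves the large constant, so $s_\ell\ge0$ on $Z_m$.

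The vector $a+\kappa b$ runs through $[q]^D$. Hence the matrix of the functions $s_\ell$ contains the matrix of Proposition 7, and

$$\rho(m)\ge\kappa^{2D}L^{-302}\ge\Bigl(\frac m{2\kappa}\Bigr)^2\,4^{-D}L^{-302}.$$

Finally, $D=O(\log m/\log\log m)$ and $\log L=O((\log m)^{2/3}\log\log m)$. $\square$

Knapsack polytopes with exponentially large weights can have superpolynomial extension complexity [16]. With $N$ items and capacity $O(N)$, dynamic programming gives a formulation of size $O(N^2)$. Theorem 8 shows that this exponent is best possible.

**Corollary 9.** *There are 0-1 knapsack polytopes with $N$ items, positive integer weights and capacity $O(N)$ whose extension complexity is $N^{2-o(1)}$.*

*Proof.* For each $j=0,\dots,m$, take three items with weights $20m+j$, $24m+j$ and $32m+j$. Let the capacity be $77m$. A set of weight exactly $77m$ has at most three items, so its terms $20m,24m,32m$ must add up to $76m$. This forces one item of each kind. The extreme points of this face thus correspond to $Z_m$, and additive functions are linear on it. Apply Lemma 1. $\square$

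## 4. The extension complexity of $pMP(G)$, when $G$ is an $H$-free graph

Let $X_H(N)$ be the maximum of $\operatorname{xc}(pMP(G))$ over all $H$-free oriented graphs with $|V|+|E|\le N$ and all feasible $p$.

**Lemma 10.** *If $G$ is oriented and $B^+$-free, then $\operatorname{xc}(pMP(G))=O(|V|^2)$.*

*Proof.* Suppose that $u$ has arcs to two nodes $a,b$ that are not sinks. Since $G$ is oriented and $B^+$-free, every arc leaving $a$ ends at $b$, and every arc leaving $b$ ends at $a$. This is impossible. So after the sinks are deleted, every node has at most one leaving arc, and every component has at most one cycle.

Give each remaining node one of three statuses, where available: center, assigned along its remaining arc, or assigned to a sink. Delete one arc $(u,v)$ from each cycle. To retain the constraint of this arc, add to the labels a bit that is constant on the component and records whether $v$ is a center. Join the components into a tree by edges that impose no constraint. Lemma 3 applies with $k=O(1)$, and with $p$ decreased by the number of sinks.

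For each node, now add nonnegative variables for its arcs to sinks. Require that they add up to the variable of the third status. Integrality is preserved, because sinks can be chosen at random in proportion to these variables. This adds at most $|E|$ inequalities. $\square$

**Lemma 11.** *For large $m$, there is a tree $G$ with $9m+1$ nodes, directed towards a root, such that $\operatorname{xc}(pMP(G))\ge\rho(m)-1$ for $p=4m+1$.*

*Proof.* Attach three arms to a root $o$. Each arm consists of a directed path

$$b_m,a_m,b_{m-1},a_{m-1},\dots,b_1,a_1,o$$

and of nodes $e_1,\dots,e_m$ with arcs $(e_k,b_k)$. For every arc $(u,v)$ we have $x(u,v)=1-y(u)$, so $x(u,v)\le y(v)$ reads $y(u)+y(v)\ge1$.

Take the face where equality holds on all arcs $(b_k,a_k)$ and $(e_k,b_k)$. On this face,

$$y(e_k)=y(a_k)=1-y(b_k),\qquad y(a_1)\le\dots\le y(a_m).$$

Thus arm $i$ is determined by the number $z_i$ of centers among its nodes $a_k$, and it contains $m+z_i$ centers. Equation (3) becomes $z\in Z_m$. Every function of $z_i$ is affine in the variables $y(a_k)$ of arm $i$. Lemma 1 and Theorem 8 complete the proof. $\square$

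For this tree, $UFLP(G)$ is affinely equivalent to the vertex cover polytope of a forest, which has $O(m)$ facets. So the increase in size is due to equation (3) alone.

**Lemma 12.** *Let $H$ be a connected oriented graph that is a subgraph of neither $Y$ nor $B^+$. Then $X_H(N)\ge2^{\Omega(\sqrt N)}$.*

*Proof.* The construction in [12] gives undirected graphs $\Gamma$ with $O(k^2)$ nodes and edges whose stable set polytope has extension complexity $2^{\Omega(k)}$. The same holds for their vertex cover polytope. We build three oriented graphs $G_i$ of size $O(k^2)$, such that a face of each $UFLP(G_i)$ projects onto this polytope. Let $h$ be the number of nodes of $H$.

*The graph $G_1$.* For a node $s$ of $\Gamma$ of degree $d$, take a directed path with $2h(d+1)$ arcs. Mark its nodes in positions $2h,4h,\dots,2hd$, one for each edge at $s$. For each edge $st$, add a source $q_{st}$ and two directed paths with $2h+1$ arcs, from $q_{st}$ to the two corresponding marked nodes.

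Impose $y(q_{st})=0$. Also impose $x(u,v)=y(v)$ whenever $u$ is not one of the $q_{st}$ and $v$ is not a sink. Then $y$ alternates along these arcs. So the marked nodes of $s$, and the successors of the $q_{st}$ on the side of $s$, share one value $y_s$. The only remaining restrictions on these values are $y_s+y_t\ge1$.

*The graphs $G_2$ and $G_3$.* The graph $G_2$ has arcs $(q_{st},s)$ and $(q_{st},t)$ for each edge $st$, and an arc from each $s$ to its own sink. The graph $G_3$ is obtained by identifying these sinks. In both cases we take the face where all $y(q_{st})=0$.

We claim that one of the three graphs is $H$-free. Suppose that all three contain $H$. The marked nodes and the nodes $q_{st}$ of $G_1$ are at mutual distance at least $2h$. Hence $H$ is a tree of one of the following kinds:

(a) a directed path;

(b) two directed paths entering a node, and possibly one leaving it;

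(c) two directed paths leaving a node.

In $G_2$, directed paths have at most two arcs, and a node with two entering arcs has only sources as predecessors. So in cases (a) and (b), $H$ is a subgraph of $Y$. In case (c), both paths must have exactly two arcs, since $H$ is not a subgraph of $B^+$. But all directed paths with two arcs in $G_3$ end at the same node. This contradiction proves the claim.

Let $G$ be an $H$-free graph among the three. The polytope $UFLP(G)$ is the convex hull of the polytopes $pMP(G)$, so Balas' formulation of a union [6] gives

$$\operatorname{xc}(UFLP(G))\le\sum_p\bigl(\operatorname{xc}(pMP(G))+1\bigr).$$

There are $O(k^2)$ terms, so one of them is $2^{\Omega(k)}$. $\square$

**Theorem 13.** *Let $H$ be a fixed connected oriented graph with at least two arcs.*

*(i) If $H$ is a subgraph of $Y$, then $X_H(N)=\Theta(N)$.*

*(ii) If $H$ is $B$ or $B^+$, then $N^{2-O(1/\log\log N)}\le X_H(N)\le O(N^2)$.*

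*(iii) In all other cases, $X_H(N)\ge2^{\Omega(\sqrt N)}$.*

*Proof.* (i) The graphs are $Y$-free. By [2, Theorem 15], $pMP(G)$ is described by (1)–(3), the bounds on $y$, and one inequality for each odd directed cycle. These cycles are disjoint, so the system has size $O(N)$. For the lower bound, take a source with arcs to $k$ sinks and let $p=k$. This graph is $H$-free, and its polytope has dimension $k-1$.

(ii) The tree of Lemma 11 is $B$-free, and every $B$-free graph is $B^+$-free. Apply Lemmas 10 and 11.

(iii) Every connected subgraph of $B^+$ other than $B$ and $B^+$ is a subgraph of $Y$. So Lemma 12 applies. $\square$

## 5. The $p$-median polytope of a tree

Let $T$ be an undirected tree with $n$ nodes, and consider (1)–(3) for the complete directed graph on these nodes. The *cluster* of a center consists of the center and the nodes assigned to it. Let $K_p(T)$ be the convex hull of the 0-1 solutions in which every cluster induces a subtree of $T$.

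**Theorem 14.** *For every tree $T$ with $n$ nodes and every $1\le p\le n$, we have $\operatorname{xc}(K_p(T))=O(pn^2)$. There is a constant $p_0$ such that, whenever $p_0\le p\le n/18$, some tree with $n$ nodes satisfies*

$$\operatorname{xc}(K_p(T))\ge n^2p^{1-O(1/\log\log p)}.$$

*Proof.* Label each node by its center, and count the nodes labeled by themselves. On an edge $uv$, allow two equal labels. Also allow any pair in which the label of $u$ lies on the side of $u$ and the label of $v$ lies on the side of $v$. These conditions say that each label persists along the path to the node it names. So they describe the solutions with connected clusters, and Lemma 3 with $k=3n$ gives the upper bound.

For the lower bound, let $m=p-5$ and $n_2=\lfloor n/(12p)\rfloor$. A *comb* is a path $u_1,\dots,u_m$ with a leaf at each $u_k$ and a second leaf at $u_m$. Take a path $v_1,\dots,v_{n_2+1}$. For each $i\le n_2$, join $v_i$ to the nodes $u_1$ of three new combs, and let $U_i$ be the set of nodes of these combs. So far there are at most $n/2$ nodes. Complete $T$ with $n_1\ge n/2$ leaves $o_1,\dots,o_{n_1}$ at $v_1$.

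For $a\le n_1$, $i\le n_2$ and $z\in Z_m$, define a solution $(a,i,z)$ as follows. The node $o_a$ is a center. Its cluster consists of the set

$$W_i=\{o_1,\dots,o_{n_1},v_1,\dots,v_i\}\cup U_1\cup\dots\cup U_{i-1}$$

and of the first $z_t$ path nodes of comb $t$ in $U_i$, for $t=1,2,3$. Exactly $1+\sum_t(z_t+1)=p-1$ edges leave this cluster. Each remaining component becomes a cluster, with an arbitrary center.

Now fix $a$, $i$ and $s=f_1+f_2+f_3\in\mathcal S_m$. Write $\chi(o_a)=y(o_a)$, and $\chi(u)=x(u,o_a)$ for $u\ne o_a$. Let

$$\partial=\sum_{uv}\bigl(\chi(u)-\chi(v)\bigr),$$

where the sum is over the edges of $T$, and $u$ is the end nearer to $o_a$. If $o_a$ is a center, then $\partial$ counts the edges leaving its cluster. Otherwise $\chi=0$. Let $\partial_i$ be the part of the sum that comes from edges with an end in $U_i$.

The inequalities $\partial\le(p-1)y(o_a)$ and $\chi(u)\le y(o_a)$, for $u\in W_i$, are valid. Let $F$ be the face where all of them are tight. It contains every solution $(a',i',z)$ with $a'\ne a$ or $i'\ge i$.

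Let $u_k^t$ denote the path nodes of the combs in $U_i$, and define

$$\psi=\sum_{t=1}^3\Bigl(f_t(0)y(o_a)+\sum_{k=1}^m\bigl(f_t(k)-f_t(k-1)\bigr)\chi(u_k^t)\Bigr)+K\sum_{\text{leaves }u\in U_i}\chi(u).$$

Choose $K$ so large that $\psi\ge0$ whenever the cluster of $o_a$ contains a leaf of $U_i$. Let $\psi^*$ be the value of $\psi$ when this cluster contains all of $U_i$. For a large $K'$, put

$$\sigma=\psi-\psi^*\chi(v_{i+1})+K'\Bigl(\partial_i-(m+3)\bigl(y(o_a)-\chi(v_{i+1})\bigr)\Bigr).$$

We check that $\sigma\ge0$ at the extreme points of $F$. There are three cases.

(a) The node $o_a$ is not a center. Then $\sigma=0$.

(b) The node $o_a$ is a center and $\chi(v_{i+1})=0$. The definition of $F$ gives $\partial_i=m+3$, so $\sigma=\psi$. If the cluster contains a leaf of $U_i$, this is nonnegative by the choice of $K$. Otherwise its depths in the three combs form a triple $z\in Z_m$, and $\sigma=s(z)$.

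(c) The node $o_a$ is a center and $\chi(v_{i+1})=1$. Then $\sigma=\psi-\psi^*+K'\partial_i$. This is zero if the cluster contains $U_i$. Otherwise $\partial_i\ge1$, and $\sigma\ge0$ for large $K'$.

Apply Lemma 1(ii), with rows $(a,i,s)$ and columns $(a',i',z)$. The entry is $s(z)$ if $(a',i')=(a,i)$. It is zero if $a'\ne a$ or $i'>i$. By Lemma 2,

$$\operatorname{xc}(K_p(T))+1\ge n_1n_2\,\rho(p-5)\ge\frac{n^2}{48p}\,\rho(p-5).$$

Theorem 8 finishes the proof. $\square$

Theorem 14 concerns all linear objectives. The classical problem has only the costs $c(u,v)=w(u)d(u,v)$, where $w$ is a vector of demands and $d$ is the distance defined by lengths on the edges of $T$.

Call a polyhedron $Q\supseteq K_p(T)$ an *exact relaxation* if, for all positive demands and lengths, the minimum of $\sum c(u,v)x(u,v)$ over $Q$ equals the optimum of the $p$-median problem. The polytope $K_p(T)$ is itself an exact relaxation. Indeed, assigning nodes to nearest centers, with ties broken by a fixed order, gives connected clusters.

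**Theorem 15.** *There is a constant $p_0$ such that, whenever $p_0\le p\le n/18$, some tree $T$ with $n$ nodes has the following property. Every exact relaxation $Q$ of $K_p(T)$ satisfies*

$$\operatorname{xc}(Q)\ge np^{2-O(1/\log\log p)}.$$

*In particular, for $p=\lfloor n/18\rfloor$ the size $O(n^3)$ is optimal up to a factor $n^{o(1)}$.*

*Proof.* Let $m=p-4$. The tree has a root $o$, three arms, and $n_1=n-9m-4\ge n/2$ leaves $o_1,\dots,o_{n_1}$ at the root. Each arm consists of a path

$$o,b_1,\dots,b_m,u_0,u_1,\dots,u_m$$

and of a leaf $e_k$ at $u_k$, for $k=1,\dots,m$.

An arm is in *position* $j\in\{0,\dots,m\}$ if its centers are $u_j$ and $e_{j+1},\dots,e_m$. For $a\le n_1$ and $z\in Z_m$, the solution $(a,z)$ has the center $o_a$ and has arm $t$ in position $j_t=m-z_t$. This makes $m+4=p$ centers. The cluster of $o_a$ contains $o$, all the $o_i$, and the nodes $b_1,\dots,b_{j_t}$ of each arm. The other non-centers of arm $t$ are assigned to $u_{j_t}$. All clusters are connected.

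Fix $a$ and $s=f_1+f_2+f_3\in\mathcal S_m$. We construct an instance in which the solution $(a',z)$ exceeds the optimum by a fixed positive multiple of $s(z)$ if $a'=a$, and by zero otherwise. We may use zero demands and lengths, because the inequality "cost at least the optimum" stays valid on $Q$ in the limit.

Choose $K$ so large that the following numbers are positive:

$$\gamma_{t,k}=K+f_t(m-k)-f_t(m-k+1),\qquad \gamma=2mK-\sum_tf_t(m).$$

For $z\in Z_m$ we have $\sum_t j_t=2m$, and hence

$$\sum_{t=1}^3\sum_{k=1}^{j_t}\gamma_{t,k}=\gamma+s(z).\tag{7}$$

Let $\eta>0$ be small, and let $\varepsilon\ge0$. The edge $oo_a$ has length $\varepsilon$, and the other edges $oo_i$ have length zero. In each arm, put $u_k$ at distance $\xi_k$ from $o$ and $b_k$ at distance $\pi_k$ from $o$, where

$$\xi_k=1+\sum_{i=1}^k4^{-i},\qquad \pi_k=\frac{\xi_{k-1}+\xi_k}4.$$

Thus $1\le\xi_k<4/3$ and $1/2<\pi_k<2/3$. With $\theta_k=4^{-k}/2$, the edge $u_ke_k$ has length $(\eta3^k)^{-1}-\theta_k$.

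The demand is $2$ at $o$, $2+\eta\gamma$ at $o_a$, and zero at the other $o_i$. In arm $t$ it is the sum of three parts:

(i) $1$ at $u_0$ and $1$ at $u_m$;

(ii) $\eta3^k$ at each $e_k$, and $3\eta/2$ at $u_0$;

(iii) for each $k$, the amount $\eta\gamma_{t,k}$ at $b_k$, a quarter of it at each of $u_{k-1}$ and $u_k$, and half of it at $u_m$.

Put $O=\{o,o_1,\dots,o_{n_1}\}$. For a nonempty set $S$ of centers, of any size, let

$$\Phi(S)=|S|+\sum_uw(u)d(u,S).$$

**Claim 1.** *For $\varepsilon=0$ and small $\eta$, every minimizer of $\Phi$ has exactly one center in $O$, and has each arm in one of the positions $0,\dots,m$.*

*Proof.* Let $S'$ be $S$ without the leaves $e_k$. The edges to these leaves become arbitrarily long as $\eta\to0$. So in a minimizer $S'\neq\emptyset$, and no $e_k$ serves another node. The best choice for $e_k$, open or not, contributes to $\Phi$ the amount

$$\min\{1,\ 1+\eta3^k(d(u_k,S')-\theta_k)\}.\tag{8}$$

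With these choices,

$$\Phi(S)=3m+|S'|+4d(o,S')+\sum_{\text{arms}}\bigl(d(u_0,S')+d(u_m,S')\bigr)+O(\eta).$$

The quantity $|S'\cap O|+4d(o,S')$ equals 1 if $|S'\cap O|=1$, and is at least 2 otherwise.

For an arm, add its number of nodes of $S'$ to its two distance terms. The result is $\xi_m$ if the arm has exactly one node of $S'$ and this node is some $u_j$. It is at least $\xi_m+2/3$ if that single node is some $b_k$. It is at least $2>\xi_m+2/3$ if the arm has no node of $S'$, or more than one.

So for small $\eta$, the set $S'$ consists of one node of $O$ and one node $u_j$ in each arm. Now $|\xi_k-\xi_j|>\theta_k$ for $k>j$, and $|\xi_k-\xi_j|<\theta_k$ for $k\le j$. By (8), exactly the leaves $e_k$ with $k>j$ are open. $\square$

**Claim 2.** *For $\varepsilon=0$, all sets of the form in Claim 1 have the same value of $\Phi$.*

*Proof.* Consider an arm in position $j$. Part (i) contributes $\xi_m-\xi_0$. By (8), part (ii) and the open leaves contribute a constant plus

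$$\eta\Bigl(\sum_k3^k\min\{\theta_k,|\xi_k-\xi_j|\}+\tfrac32(\xi_j-\xi_0)\Bigr).$$

From position $j-1$ to position $j$, this changes by

$$\eta4^{-j}\Bigl(\sum_{k=1}^{j-1}3^k-\frac{3^j}2+\frac32\Bigr)=0.$$

The $k$-th term of part (iii) contributes $\eta\gamma_{t,k}$ times

$$\min\{\pi_k,\xi_j-\pi_k\}+\frac{|\xi_j-\xi_{k-1}|+|\xi_j-\xi_k|}4+\frac{\xi_m-\xi_j}2.$$

The first summand equals $\xi_j/2-|\xi_j-2\pi_k|/2$. The second equals $|\xi_j-2\pi_k|/2$, because $\xi_j$ does not lie strictly between $\xi_{k-1}$ and $\xi_k$. So the total is $\xi_m/2$, which does not depend on $j$. $\square$

Fix $\eta$ as in Claim 1. For $\varepsilon=0$, the two claims show that the optimal sets of $p$ centers are exactly those with one node of $O$ and with positions $j_t=m-z_t$, for $z\in Z_m$. Let $C$ be their cost. Notice that $b_k$ is strictly nearer to $o$ than to $u_j$ if $k\le j$, and strictly nearer to $u_j$ if $k>j$.

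There are finitely many sets of centers. So for small $\varepsilon>0$, every optimal set is still of this form, and the assignments described above are still to nearest centers.

If the center in $O$ is not $o_a$, the cost is $C+\varepsilon(2+\eta\gamma)$. If it is $o_a$, then by (7) the cost is

$$C+\varepsilon\bigl(2+\eta\gamma+\eta s(z)\bigr).$$

Since $s\ge0$, the optimum is $C+\varepsilon(2+\eta\gamma)$. Thus the cost minus the optimum, divided by $\varepsilon\eta$, is an affine function that is nonnegative on $Q$. At the solution $(a',z)$ it equals $s(z)$ if $a'=a$, and zero otherwise.

Lemmas 1 and 2 give $\operatorname{xc}(Q)+1\ge n_1\rho(p-4)$, and Theorem 8 finishes the proof. $\square$

Two gaps remain. We do not know whether the factors of the form $m^{O(1/\log\log m)}$ can be removed. Also, for exact relaxations with $p$ much smaller than $n$, the lower bound of Theorem 15 does not reach the upper bound $O(pn^2)$.
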